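# Minimax Estimation in the Linear Instrumented Common Confounding Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumented common confounding (ICC) identifies a causal effect from invalid instruments, given proxies for the confounders that invalidate them. It is intended for data with many instruments and many proxies. We determine how accurately the effect can be estimated from such data in the linear ICC model. We assume sub-Gaussian variables, bounded coefficients, no more instruments than observations, and that a fixed share of the first stage survives adjustment for the confounders. The confounding of the instruments may be arbitrarily weak.

For each fixed number $r\ge1$ of confounders we find the minimax rate, up to constants, as a function of the numbers of instruments and proxies and the first stage strength. With $d$ instruments, $d$ proxies and a strong first stage, it is $d^{r/(2r+1)}/\sqrt n$. With a weaker first stage, uniformly consistent estimation is possible exactly when the concentration parameter grows faster than $d^{(2r+1)/(2r+2)}$. A confidence interval built from $3r+2$ cross-fitted moments attains the rate. In contrast, estimating a few confounded directions from the instruments and proxies and projecting them out leaves a worst-case bias of order at least $\sqrt{d/n}$, even with one confounder.

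## 1 Introduction

An instrument that shares unobserved causes with the outcome can still be useful. Tien (2022) shows that the effect of a treatment $A$ on an outcome $Y$ is identified when instruments $Z$ are valid conditional on latent common confounders $U$, and suitable proxies $W$ for $U$ are observed. The relevance conditions become more credible as instruments and proxies are added, so he recommends the approach for rich data.

Rich data raise a difficulty that appears already in his linear model. The matrix $\mathbb E[ZW^\top]$ has low rank, and its columns span the directions in which the instruments are confounded. Its sample version has full rank. With at least as many proxies as instruments, controlling for the fitted proxies therefore removes all instrument variation. Tien (2022, section 6.1) proposes reducing the rank. He leaves the theory of estimation open, expecting it to resemble that of ordinary instrumental variables (IV).

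We find the optimal rate of estimation in this model. Let there be $p\le n$ instruments, $m$ proxies and at most $r$ confounders, with $r$ fixed. Suppose that the variables are sub-Gaussian, the coefficients are bounded, and the first stage remains strong after adjustment. The minimax error is then of order
$$
\frac1{\sqrt n}\max\left\{(pm)^{\frac{r}{4r+2}},\ \frac{(pm)^{1/4}}{\min(p,m)^{1/(4r)}}\right\},
$$
capped at one. Theorems 4.4 and 5.3 prove this and extend it to weak first stages.

The result has three consequences. First, uniform $\sqrt n$-estimation is impossible as soon as either dimension grows. Second, when $p\asymp m\asymp d$, the concentration parameter must grow faster than $d^{(2r+1)/(2r+2)}$ for consistency. The known threshold $\sqrt d$ for valid instruments is thus the first member of the sequence $d^{1/2},d^{3/4},d^{5/6},\dots$. Third, rank reduction is not optimal. With one confounder, a strong first stage and $p=m=n$, its worst-case bias does not vanish, while our estimator converges at rate $n^{-1/6}$.

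The exponents have a simple origin. Confounders can form a chain that passes back and forth between instruments and proxies, linking the first stage to the outcome. The sign of the bias is visible only in a statistic that follows the whole chain, and $r$ confounders allow $2r$ passes. Conversely, statistics that follow paths of at most this length determine the effect in a stable way, even when the confounded directions cannot be estimated.

Our results concern the linear model with a scalar treatment. They are worst-case statements, and faster rates may be available under further restrictions.

Section 2 reviews related work and section 3 states the model. Section 4 constructs the estimator, and section 5 gives the matching lower bound. Examples and implementation follow in sections 6 and 7. Section 8 concludes, and section 9 contains the proofs.

## 2 Related Literature

Miao, Shi and Tchetgen Tchetgen (2018) and Dukes et al. (2025) use negative control outcomes to repair invalid instruments. The closest work to ours is Tien (2022, 2023). The second paper builds a control variable from a rank factorisation of the covariance of $Z$ and $W$, and derives orthogonal moments for $\sqrt n$-estimation. Deaner (2021) exploits the same low-rank structure in linear proximal models with many proxies. Bennett et al. (2022) obtain $\sqrt n$-inference with a weakly identified bridge function under a source condition on the target. Imposed uniformly in our model, that condition would exclude weak confounding aligned with the first stage, which is the case that determines our rates. Graham and Rotnitzky (2026) relate weak proxies to weak instruments.

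For valid instruments, Chao and Swanson (2005) prove consistency when the concentration parameter dominates the square root of the number of instruments. Mikusheva and Sun (2022) show that this is necessary. Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) study inference without strong factors in panel models. We know of no earlier minimax rate for confounded instruments with many proxies.

Several of our tools are borrowed. Products of independent sample moments appear in split-sample IV (Angrist and Krueger, 1995), in higher order influence functions (Robins et al., 2008), and in the chain estimators of Kong and Valiant (2018). Our preliminary shrinkage resembles the spectral transformations of Ćevid, Bühlmann and Meinshausen (2020). Fitting moments and comparing any two fits follows work on finite mixtures by Heinrich and Kahn (2018) and Wu and Yang (2020). The lower bound uses the information percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). The new ingredients are the moment comparison in lemma 4.3 and the chain of confounders in section 5.

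## 3 Setup

We observe $n$ independent copies of $(Y,A,Z,W)\in\mathbb R\times\mathbb R\times\mathbb R^p\times\mathbb R^m$. The linear model of Tien (2022) is
$$
\begin{aligned}
Y&=A\beta+U^\top\gamma_Y+W^\top\zeta+\varepsilon_Y,\\
A&=Z^\top\pi+U^\top\gamma_A+\varepsilon_A,\\
W&=\gamma_W^\top U+\varepsilon_W .
\end{aligned}\tag{3.1}
$$
The latent vector $U$ has dimension at most $r$, the matrix $\gamma_W$ has full row rank, and the disturbances are orthogonal to $Z$. Define the scaled moments
$$
y=\sqrt n\,\mathbb E[ZY],\qquad a=\sqrt n\,\mathbb E[ZA],\qquad M=\sqrt n\,\mathbb E[ZW^\top].
$$
Model (3.1) implies that $\operatorname{rank}M\le r$ and
$$
y=\beta a+M\theta,\tag{3.2}
$$
where $\theta=\zeta+\gamma_W^\top(\gamma_W\gamma_W^\top)^{-1}\gamma_Y$ is the coefficient of the linear bridge function. Our estimator uses only these two implications.

**Assumption 3.1 (Linear Common Confounding Model).**

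1. *Tails.* $\mathbb E\exp(X^2/B^2)\le2$ for every linear combination $X$ of $(Y,A,Z,W)$ whose coefficient vector has unit norm.
2. *Bridge.* Equation (3.2) holds with $|\beta|\le B$ and $\|\theta\|\le B$.
3. *Number of confounders.* $\operatorname{rank}M\le r$.
4. *Relevance.* $\operatorname{dist}(a,\operatorname{col}M)\ge\mu$ and $\|a\|\le B\mu$.

Let $\mathcal P_r$ be the set of laws satisfying assumption 3.1, and let $\mathcal P_\infty$ be the set obtained by dropping part 3. Throughout,
$$
B\ge5,\qquad 0<\mu\le\sqrt n,\qquad p\le n,\qquad 1\le r\le\min(p-1,m).
$$
The number of proxies may exceed $n$.

The bridge coefficient is bounded if the outcome coefficients are bounded and the proxies are jointly strong for $U$, in the sense that the singular values of $\gamma_W$ are bounded below. Part 4 identifies $\beta$. The quantity $\mu^2$ plays the role of the concentration parameter after adjustment for the confounders, and the bound on $\|a\|$ says that a fixed share of the first stage survives. We call the first stage strong when $\mu^2\asymp n$. There is no lower bound on the nonzero singular values of $M$, so the instruments may be very nearly valid.

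Put $\ell=(pm)^{1/4}$ and $\omega=\min(1,\mu^2/p)$. Let $\lambda_r$ be the positive solution of
$$
\lambda^{4r}\min\{\omega\lambda^2,\,p,\,m\}=\ell^{4r}.\tag{3.3}
$$
The minimax rate will be
$$
\psi_r=\min\{1,\lambda_r/\mu\},\qquad\text{where}\qquad
\lambda_r=\max\left\{\Big(\frac{\ell^{4r}}{\omega}\Big)^{\frac1{4r+2}},\ \frac{\ell}{\min(p,m)^{1/(4r)}}\right\}.
$$
We verify in section 9 that
$$
\lambda_r\ge\max(p,m)^{1/4},\qquad \min(\lambda_r,\mu)\le\ell.\tag{3.4}
$$

#### Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{col}$ for the column space. The number $\alpha\in(0,1)$ is an error probability. Constants in upper bounds depend only on $(r,B,\alpha)$. Constants in lower bounds are absolute. The values of $C$ and $c$ may change between lines.

## 4 Estimation with Path Moments

Write $\lambda=\lambda_r$. If $\lambda>\mu$ or $n<2r+4$, then $\psi_r$ is bounded below and the interval $[-B,B]$ attains the rate. We exclude these cases from the construction.

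Split the sample into $2r+4$ folds of equal size, discarding any remainder. On each fold, $\sqrt n$ times the sample averages of $ZY$, $ZA$ and $ZW^\top$ are unbiased estimates of $y$, $a$ and $M$. Two folds are reserved for a preliminary step.

### 4.1 Shrinking the Strongly Confounded Directions

Under white noise, a singular value of $M$ separates from the noise spectrum only above a level of order $\ell$ (Benaych-Georges and Nadakuditi, 2012). The preliminary step reduces all larger singular values to that level. It needs no spectral gap and selects no rank.

**Lemma 4.1.** *From two folds one can compute symmetric matrices $T,R$ of norm at most one, and a vector $\tilde\theta$ of norm at most $B$, with the following property. Under assumption 3.1, with probability at least $1-\alpha$, the scaled moments $(y,a,M)$ of*
$$
(Y-W^\top\tilde\theta,\ A,\ TZ,\ RW)
$$
*satisfy (3.2) with the same $\beta$ and some $\theta$. They also satisfy $\operatorname{rank}M\le r$ and, for a constant $D$,*
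$$
\|M\|\le D\ell,\qquad\|\theta\|\le D,\qquad\|a\|\le D\mu,\qquad\operatorname{dist}(a,\operatorname{col}M)\ge\mu/D.\tag{4.1}
$$

For the rest of this section, all quantities refer to the transformed variables.

### 4.2 Path Moments

A *configuration with slope $t$* is a triple $(N,e,f)$, consisting of a matrix of rank at most $r$ and two vectors, such that
$$
\|e\|\le D,\qquad\operatorname{dist}(e,\operatorname{col}N)\ge1/D,\qquad f=te+N\theta\ \text{ for some }\|\theta\|\le D.
$$
With $S=NN^\top$, its $3r+2$ *path moments* are
$$
e^\top S^ke\ \ (0\le k\le r),\qquad e^\top S^kf\ \ (0\le k\le r),\qquad f^\top S^kf\ \ (0\le k\le r-1).
$$
Their *orders* are $2k$, $2k+1$ and $2k+2$ respectively. Only $e^\top S^rf$ has the highest order, $2r+1$. The *weight* of the configuration is
$$
w=(1+\|N^\top e\|)(1+\|f\|).
$$
Under (4.1), the *true configuration* $(M/\lambda,\ a/\mu,\ (y-\beta a)/\lambda)$ has slope zero.

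Number the remaining folds $0,\dots,2r+1$. For a candidate effect $b$, put
$$
\hat N_j=\hat M_j/\lambda,\qquad\hat e_j=\hat a_j/\mu,\qquad\hat f_j=(\hat y_j-b\hat a_j)/\lambda.
$$
For $x,x'\in\{e,f\}$, the sample counterpart of $x^\top S^kx'$ is the average of
$$
\hat x_0^\top\,\hat N_1\hat N_2^\top\cdots\hat N_{2k-1}\hat N_{2k}^\top\,\hat x'_{2r+1}\tag{4.2}
$$
and the same expression with $x$ and $x'$ interchanged. The folds are independent, so no bias correction or estimate of the error covariance is needed.

A configuration *fits at $b$* if its path moments differ from their sample counterparts by at most

- $K\lambda/\mu$ at order $0$;
- $K$ at orders $1,\dots,2r$;
- $Kw$ at order $2r+1$, where $w$ is its own weight.

**Lemma 4.2.** *The constant $K$ can be chosen so that, conditional on any preliminary folds for which (4.1) holds, the true configuration fits at $\beta$ with probability at least $1-\alpha$.*

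The next lemma says that the path moments determine the slope in a stable way. It places no restriction on the singular values, which may coincide, vanish or be arbitrarily large.

**Lemma 4.3.** *There is $\tau>0$, depending only on $(r,D)$, with the following property. Take a configuration with slope $0$ and weight $w$, and one with slope $1$ and weight $w'$. Either some path moment of order at most $2r$ differs between them by more than $\tau$, or the moment of order $2r+1$ differs by more than $\tau(w+w')$.*

### 4.3 The Confidence Interval

Accept $b\in[-B,B]$ if some configuration with slope zero fits at $b$. Let $\hat I_r$ be the smallest closed interval containing all accepted values, or $\{0\}$ if there are none. We use the constants of lemmas 4.1 and 4.2 at level $\alpha/2$.

**Theorem 4.4.** *The interval $\hat I_r$ always has length at most $C\psi_r$, and*
$$
\inf_{P\in\mathcal P_r}P(\beta\in\hat I_r)\ge1-\alpha.
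$$
*In particular, its midpoint has error at most $C\psi_r$ with probability at least $1-\alpha$, uniformly over $\mathcal P_r$.*

For point estimation, an upper bound on the number of confounders is enough. The argument is that of Lepski (1991).

**Corollary 4.5.** *Fix $\bar r\le\min(p-1,m)$. There is one estimator $\hat\beta$ such that, for every $1\le r\le\bar r$ and $P\in\mathcal P_r$, we have $|\hat\beta-\beta|\le C\psi_r$ with probability at least $1-\alpha$. Here $C$ depends only on $(\bar r,B,\alpha)$.*

## 5 Lower Bounds with Chains of Confounders

Choose disjoint blocks $I_0,\dots,I_r$ of $p_0=\lfloor p/(r+1)\rfloor$ instruments each, and disjoint blocks $J_1,\dots,J_r$ of $m_0=\lfloor m/r\rfloor$ proxies each. Let $u_j$ have entries $\pm p_0^{-1/2}$ on $I_j$ and zero elsewhere. Let $v_j$ have entries $\pm m_0^{-1/2}$ on $J_j$ and zero elsewhere. For $\sigma=\pm1$ and $0<\kappa\le\mu/2$, set
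$$
a=\sqrt2\,\mu u_0,\qquad
M=\kappa\Big(\frac{u_0}{\sqrt r}-u_1\Big)v_1^\top+\kappa\sum_{j=2}^r(u_{j-1}-u_j)v_j^\top,\qquad
y=\frac{\sigma\kappa}{\sqrt r}\,u_r.\tag{5.1}
$$
The corresponding *chain law* is
$$
Z\sim\mathcal N(0,I),\qquad (Y,A,W)\mid Z\sim\mathcal N\big([y,a,M]^\top Z/\sqrt n,\ I\big).
$$
Its moments link the blocks in the order
$$
A\ -\ I_0\ -\ J_1\ -\ I_1\ -\ \cdots\ -\ J_r\ -\ I_r\ -\ Y.
$$

**Lemma 5.1.** *Each chain law belongs to $\mathcal P_r$ and has $\beta=\sigma\kappa/(\sqrt2\,r\mu)$. It is generated by a Gaussian model (3.1) in which $\gamma_W$ has $r$ orthonormal rows. In that model, conditional on $U$, the potential outcomes are independent of $Z$, and $W$ is independent of $(A,Z)$.*

The lower bound therefore also holds under the structural independence restrictions of ICC, with jointly strong proxies.

Estimating $\beta$ requires learning $\sigma$, a relative sign between the two ends of the chain. The following version of the bound of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020) limits what can be learned about it. We include a proof for completeness.

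**Lemma 5.2.** *Give the vertices of a finite graph independent uniform signs $s_v$. For each edge $\{u,v\}$, observe $b_{uv}s_us_v$ plus independent standard normal noise, where $b_{uv}$ is known. For any vertices $o,o'$,*
$$
\mathbb E\big[\mathbb E[s_os_{o'}\mid\text{observations}]^2\big]
$$
*is at most the probability that $o$ and $o'$ are connected when each edge is retained independently with probability $\min(1,4b_{uv}^2)$.*

**Theorem 5.3.** *There is an absolute constant $c>0$ such that every estimator $\hat\beta$ satisfies*
$$
\sup_{P\in\mathcal P_r}P\big(|\hat\beta-\beta|\ge c\,r^{-3/2}\psi_r\big)\ge\frac25.
$$
*The supremum may be restricted to chain laws. Together with theorem 4.4, this shows that $\psi_r$ is the minimax rate over $\mathcal P_r$ for fixed $r$ and $B$.*

The explicit dependence on $r$ also lets us treat an unrestricted number of confounders.

**Corollary 5.4.** *Let $\min(p,m)\ge2$ and $\psi_\infty=\min(1,\ell/\mu)$. Some estimator has error at most $C\psi_\infty$ with probability at least $1-\alpha$ throughout $\mathcal P_\infty$, where $C$ depends only on $(B,\alpha)$. Every estimator has error at least $c\,\psi_\infty/(\log\min(p,m))^{3/2}$ with probability at least $2/5$ under some law in $\mathcal P_\infty$.*

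#### Comment on Rank Reduction

Rank reduction uses the observations of $(Z,W)$ to select an orthogonal projection $\hat\Pi$ on $\mathbb R^p$, and then runs IV controlling for $\hat\Pi Z$. To isolate its bias, let the second step use population moments. For instruments with identity covariance, the result is
$$
\beta(\hat\Pi)=\frac{a^\top(I-\hat\Pi)y}{a^\top(I-\hat\Pi)a}.
$$

**Proposition 5.5.** *There is an absolute constant $c>0$ with the following property. For any such rule with $\operatorname{rank}\hat\Pi\le cp$, some chain law with $r=1$ gives $|\beta(\hat\Pi)-\beta|\ge c\,\psi_\infty$ with probability at least $2/5$.*

Thus, with a single confounder, rank reduction already incurs the error that suffices for arbitrarily many. Knowing the true rank does not help.

## 6 Numerical Examples

### 6.1 Many instruments and many proxies

Let $p\asymp m\asymp d$. With a strong first stage, $\psi_r\asymp d^{r/(2r+1)}/\sqrt n$. For general $\mu$, equation (3.3) shows that $\psi_r\to0$ exactly when $\mu^{4r}\min(\omega\mu^2,d)/d^{2r}\to\infty$. This is equivalent to $\mu^2/d^{(2r+1)/(2r+2)}\to\infty$. The first row below is the known benchmark.

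| Confounders | Rate, strong first stage | Rate when also $d\asymp n$ | Consistency requires |
|---|---|---|---|
| none | $1/\sqrt n$ | $n^{-1/2}$ | $\mu^2\gg d^{1/2}$ |
| 1 | $d^{1/3}/\sqrt n$ | $n^{-1/6}$ | $\mu^2\gg d^{3/4}$ |
| 2 | $d^{2/5}/\sqrt n$ | $n^{-1/10}$ | $\mu^2\gg d^{5/6}$ |
| 3 | $d^{3/7}/\sqrt n$ | $n^{-1/14}$ | $\mu^2\gg d^{7/8}$ |

### 6.2 One large dimension

Let the first stage be strong. With a bounded number of proxies, the rate is $p^{1/4}/\sqrt n$. With a bounded number of instruments, it is $\min(1,m^{1/4}/\sqrt n)$. In the second case uniformly consistent estimation is possible exactly when $m=o(n^2)$.

### 6.3 One confounder

For $r=1$, the five path moments determine the slope explicitly. If $e^\top Se=0$, the slope is the IV ratio $e^\top f/e^\top e$. Otherwise put $t_0=e^\top Sf/e^\top Se$. The vector $f-t_0e$ is orthogonal to $\operatorname{col}N$, so
$$
t=t_0+\frac{\|f-t_0e\|^2}{e^\top(f-t_0e)},
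$$
with $t=t_0$ if $f=t_0e$. The confounded direction does not appear in this formula. The interval of section 4.3 remains valid when its denominators are small.

## 7 The Estimator in Practice

The procedure takes $(r,B,\mu,\alpha)$ as inputs.

1. *Split.* Divide the sample into $2r+4$ folds.
2. *Shrink.* Use two folds to transform the instruments if $p\le m$, and the proxies and outcome otherwise. The proof of lemma 4.1 gives the formulas.
3. *Multiply.* Compute the products (4.2) by successive matrix-vector multiplications. Each is a polynomial in $b$ of degree at most two.
4. *Invert.* Keep the values of $b$ at which a configuration with slope zero fits.

A configuration with slope zero enters the last step through $3r+1$ numbers. These are its singular values, the corresponding coordinates of $e$ and $\theta$, and the distance of $e$ from $\operatorname{col}N$. The last step is therefore a system of polynomial inequalities whose size does not depend on $n$, $p$ or $m$. In particular, the endpoints of $\hat I_r$ are measurable. We have not optimised the constants.

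The rates also qualify the advice to collect more measurements. Additional variables can help by strengthening the first stage or reducing the bridge coefficient. At fixed $\mu$ and $B$, they raise the worst-case error.

## 8 Concluding Remarks

In the linear ICC model, the number of confounders determines the exponent with which dimension enters the minimax error. The optimal procedure adjusts for confounded directions that are too weak for rank reduction to recover.

The lower bound uses correlated proxy errors and direct effects of the proxies on the outcome, both of which ICC permits. We have not determined the rate when these are excluded. The logarithmic gap in corollary 5.4, the case $p>n$, and nonlinear bridge functions also remain open.

## 9 Proofs

### 9.1 Proofs of the upper bounds

**Proof of (3.4).** We have $\lambda_r\ge\ell\min(p,m)^{-1/4}=\max(p,m)^{1/4}$. If both $\lambda_r$ and $\mu$ exceeded $\ell$, then $\omega\lambda_r^2\ge\min(\ell^2,\ell^4/p)\ge1$. Equation (3.3) would then give $\lambda_r\le\ell$, a contradiction. ∎

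**Proof of lemma 4.1.** Let $F$ be the error in the estimate of $[y,a,M]$ from one fold. For fixed orthogonal projections $P_1,P_2$ of ranks $j,k$, we claim that
$$
\mathbb E\|P_1FP_2\|\le C\sqrt{j+k}.\tag{9.1}
$$
For unit vectors $u,v$, the variable $u^\top Fv$ is a normalised sum of independent centred sub-exponential variables. Bernstein's inequality and a union bound over $1/4$-nets of the two spheres give the bound $C(\sqrt{j+k}+(j+k)/\sqrt n)$; see Vershynin (2018, sections 2.8 and 4.4). As $j\le p\le n$, this proves (9.1) for $k\le n$.

For $k>n$, let $\mathbf Z$ and $\mathbf X$ be the fold's data matrices of $Z$ and $(Y,A,W)$. The same argument applied to their second moment matrices gives $\mathbb E\|\mathbf Z\|^2\le Cn$ and $\mathbb E\|\mathbf XP_2\|^2\le Ck$. Now (9.1) follows from
$$
\|P_1FP_2\|\le Cn^{-1/2}\|\mathbf Z\|\,\|\mathbf XP_2\|+C\sqrt n.
$$

Put $X=M^\top$ if $p\le m$, and $X=[y,a,M]$ otherwise. This matrix has $\max(p,m)$ rows and at most $3\min(p,m)$ columns. Let $\hat X_i=X+F_i$, $i=1,2$, be its estimates from the two folds. Let $P$ and $P'$ project on $\operatorname{col}X$ and $\operatorname{col}F_1$. By (9.1), independence of the folds and Markov's inequality, with probability at least $1-\alpha$,
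$$
\|F_1\|\le C\sqrt{\max(p,m)},\qquad\|PF_1\|+\|PF_2\|+\|P'F_2\|\le C\sqrt{\min(p,m)}.
$$
On this event, for all $v$ and a constant $C_1$,
$$
\big|v^\top\hat X_1^\top\hat X_2v-\|Xv\|^2\big|\le C\ell\|Xv\|\|v\|+C\ell^2\|v\|^2\le\tfrac12\|Xv\|^2+C_1\ell^2\|v\|^2.
$$
Define $\Omega=(\hat X_1^\top\hat X_2+\hat X_2^\top\hat X_1)/(2\ell^2)+(C_1+1)I$, and replace it by $I$ if $\Omega\succeq I$ fails. On the event above,
$$
I+X^\top X/(2\ell^2)\ \preceq\ \Omega\ \preceq\ C\,(I+X^\top X/\ell^2).\tag{9.2}
$$

*Case $p\le m$.* Take $T=\Omega^{-1/2}$, $R=I$ and $\tilde\theta=0$. The new moments $(Ty,Ta,TM)$ satisfy (3.2) with the same coefficients. We have $\|Ta\|\le B\mu$, and (9.2) gives $\|TM\|^2\le2\ell^2$. Choose a unit vector $q$ with $M^\top q=0$ and $q^\top a\ge\mu$. Then $\Omega^{1/2}q$ is orthogonal to $\operatorname{col}(TM)$, has bounded norm by (9.2), and has inner product at least $\mu$ with $Ta$. This proves (4.1).

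*Case $p>m$.* Let $(\tilde\beta,\tilde\theta)$ minimise $v^\top\Omega v$ over $v=(1,-b,-\vartheta^\top)^\top$ with $|b|\le B$ and $\|\vartheta\|\le B$. At the true coefficients $Xv=0$, so the minimum is at most $C$. By (9.2),
$$
\|(\beta-\tilde\beta)a+M(\theta-\tilde\theta)\|\le C\ell.
$$
Assumption 3.1.4 gives first $|\beta-\tilde\beta|\le C\ell/\mu$, and then $\|M(\theta-\tilde\theta)\|\le C\ell$.

Let $\Omega_W$ be the lower right $m\times m$ block of $\Omega$, and take $T=I$ and $R=\Omega_W^{-1/2}$. The new moments are $(y-M\tilde\theta,\ a,\ MR)$, with bridge coefficient $R^{-1}(\theta-\tilde\theta)$. By (9.2), this coefficient is bounded and $\|MR\|^2\le2\ell^2$. Neither $a$ nor the column space has changed, so (4.1) holds.

In both cases the rank does not increase. ∎

**Proof of lemma 4.2.** Condition on the preliminary folds, take $b=\beta$, and let $(N,e,f)$ be the true configuration. Put
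$$
L=\ell/\lambda,\qquad\bar p=p/\lambda^2,\qquad\bar m=m/\lambda^2,
$$
so that $\bar p\bar m=L^4$. Since $\lambda\le\mu$, equations (3.3) and (3.4) give
$$
L\ge1,\qquad\lambda\ge1,\qquad L^{4r}\le\min\{\omega\lambda^2,\ p\omega^2,\ m\}.\tag{9.3}
$$
For the middle term, note that $p\omega^2$ equals either $p$ or $\omega\mu^2$. By (4.1) and the rank bound, $\|N\|_F$, $\|N^\top e\|$ and $\|f\|$ are at most $CL$.

The tail assumption implies that, for fixed $u,v$,
$$
\operatorname{Var}(u^\top\hat N_jv)\le C\lambda^{-2}\|u\|^2\|v\|^2,\qquad\operatorname{Var}(u^\top\hat x_j)\le C\sigma_x^2\|u\|^2,\tag{9.4}
$$
where $\sigma_e=1/\mu$ and $\sigma_f=1/\lambda$.

*Growth along a product.* For $u\in\mathbb R^p$ and $v\in\mathbb R^m$, define
$$
Q(u)=\|N^\top u\|^2+\bar m\|u\|^2,\qquad Q'(v)=\|Nv\|^2+\bar p\|v\|^2.
$$
Summing (9.4) over coordinates gives
$$
\mathbb E\|\hat N_j^\top u\|^2\le CQ(u),\qquad\mathbb E\|N\hat N_j^\top u\|^2\le CL^4\|u\|^2\le C\bar p\,Q(u).
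$$
Hence $\mathbb EQ'(\hat N_j^\top u)\le C\bar p\,Q(u)$. By symmetry, $\mathbb EQ(\hat N_jv)\le C\bar m\,Q'(v)$. For $x\in\{e,f\}$ we also have $\mathbb EQ(\hat x_j)\le CQ_x$, where
$$
Q_x=Q(x)+\sigma_x^2\bar mp.
$$
Apply independent factors $\hat N^\top,\hat N,\hat N^\top,\dots$ successively to $\hat x_j$. By these bounds, the expected squared norm is at most $CL^{4i}Q_x/\bar m$ after $2i$ factors, and at most $CL^{4i}Q_x$ after $2i+1$ factors.

*Variance of a product.* Expression (4.2) is unbiased and linear in each of its independent factors. By the Efron–Stein inequality, its variance is at most the sum, over factors, of the expected variance conditional on all other factors.

A matrix factor has an even number of matrices on one side and an odd number on the other, $2k-1$ in total. By (9.4), it contributes at most $C\lambda^{-2}L^{4k-4}Q_xQ_{x'}/\bar m$. The factor $\hat x_0$ contributes at most $C\sigma_x^2L^{4k}Q_{x'}/\bar m$, and $\sigma_x^2\le Q_x/(\bar mp)$. The other end is symmetric. The variance is therefore at most
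$$
C\,L^{4k-4}Q_xQ_{x'}/m.\tag{9.5}
$$

*The individual moments.* Write $E=\|N^\top e\|$. Then
$$
Q_e\le C(E^2+\bar m/\omega),\qquad Q_f\le C(L^4+\bar m\|f\|^2).
$$
We use (9.3), (9.5) and the identity $\bar m^2/m=L^4/p$.

- For $e^\top S^ke$ with $k\le r$, the variance is at most $CL^{4r}\big(1/m+1/(p\omega^2)\big)\le C$.
- For $f^\top S^kf$ with $k\le r-1$, it is at most $CL^{4r}(1/m+1/p)\le C$.
- For $e^\top S^rf$, it is at most
$$
CL^{4r}\Big(\frac{E^2}{m}+\frac1{\omega\lambda^2}+\frac{E^2\|f\|^2}{L^4\lambda^2}+\frac{\|f\|^2}{p\omega}\Big)\le Cw^2.
$$
- For $e^\top S^kf$ with $k<r$, it is at most $CL^{-4}w^2\le C$.

Finally, (9.4) bounds the variance at order zero by $C\mu^{-2}(1+p/\mu^2)$. This is at most $C\lambda^2/\mu^2$, since $p^{1/4}\le\lambda\le\mu$. Chebyshev's inequality and a union bound complete the proof. ∎

**Proof of lemma 4.3.** If the lemma is false, there is a sequence of pairs of configurations that violate its conclusion with $\tau\to0$. We suppress the sequence index and mark the configuration with slope one by primes. All limits refer to this sequence.

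In either configuration, put $x_{2i}=S^ie$ and $x_{2i+1}=S^if$. Then $x_i^\top x_j$ is a path moment of order $i+j$ whenever $i+j\le2r+1$. For $g=(g_0,\dots,g_r)$, define
$$
x(g)=\sum_{i=0}^rg_ix_i,\qquad h(g)=\|N^\top x(g)\|=\|S^{1/2}x(g)\|.
$$
Let $\Lambda_j=1+\|N^\top e\|$ for even $j$, and $\Lambda_j=1+\|f\|$ for odd $j$. Thus $w=\Lambda_r\Lambda_{r-1}$. Both $\|N^\top e\|^2$ and $\|f\|^2$ are moments of order two, so $\Lambda_j/\Lambda_j'\to1$.

For $0<\delta\le1$, let $\Pi_\delta$ be the spectral projection of $S$ on $[0,\delta^2]$. The definition of a configuration gives
$$
\|\Pi_\delta N\|\le\delta,\qquad\|\Pi_\delta x_i\|\le C,\qquad\|\Pi_\delta e\|\ge1/D.
$$
Negative powers of $S$ below act on the range of $I-\Pi_\delta$.

*Step 1: a bound on leading coefficients.* If $g_i=0$ for all $i>j$, then in either configuration
$$
|g_j|\Lambda_j\le C\big(\|g\|+h(g)\big).\tag{9.6}
$$
To see this, put $\Pi=I-\Pi_1$. Since $f=te+N\theta$, we have $\|S^{-i/2}\Pi x_i\|\le C$ for all $i$. Apply $S^{-(j-1)/2}\Pi$ to the identity
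$$
g_jx_j=x(g)-\sum_{i<j}g_ix_i.
$$
The resulting right side has norm at most $h(g)+C\|g\|$. The left side has norm $|g_j|\,\|S^{1/2}\Pi e\|$ for even $j$, and $|g_j|\,\|\Pi f\|$ for odd $j$. The omitted parts $S^{1/2}\Pi_1e$ and $\Pi_1f$ are bounded, which proves (9.6).

*Step 2: a common approximate null vector.* Both matrices have rank at most $r$, so there are unit vectors $g,g'\in\mathbb R^{r+1}$ with $h(g)=0$ and $h'(g')=0$. This step is symmetric in the two configurations, so suppose $|g'_r|\le|g_r|$. Put $\bar g=g'-(g'_r/g_r)g$, reading $0/0$ as zero. Then
$$
\bar g_r=0,\qquad\|\bar g\|\le2,\qquad N^\top x(\bar g)=N^\top x(g').
$$
Using $h'(g')=0$, we obtain
$$
h(g')^2=\sum_{i\le r}\ \sum_{j\le r-1}g'_i\,\bar g_j\,\big(x_{i+2}^\top x_j-x_{i+2}'^{\top}x'_j\big).
$$
Only the term $(i,j)=(r,r-1)$ has order $2r+1$. Therefore
$$
h(g')^2\le C\tau+C\tau\,\big(|g'_r|\Lambda'_r\big)\big(|\bar g_{r-1}|\Lambda_{r-1}\big)\le C\tau\big(1+h(g')\big).
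$$
The last inequality applies (9.6) once in each configuration and uses $h(\bar g)=h(g')$. It follows that $h(g')\to0$.

Call a bounded sequence of vectors $g$ *null* if $h(g)\to0$ and $h'(g)\to0$. We have found a null sequence of unit vectors.

*Step 3: every null sequence tends to zero.* Let $g$ be null, and put $\tilde g=(g_2,\dots,g_r,0,0)$. In a configuration with slope $t$,
$$
x(g)=(g_0+tg_1)e+g_1N\theta+Sx(\tilde g).\tag{9.7}
$$
Hence $\|\Pi_\delta\{x(g)-(g_0+tg_1)e\}\|\le C\delta$. Also $\|(I-\Pi_\delta)x(g)\|\le h(g)/\delta$. Consequently,
$$
e^\top x(g)=(g_0+tg_1)\|\Pi_\delta e\|^2+O\big(\delta+h(g)/\delta\big).\tag{9.8}
$$
The bridge relation gives
$$
f^\top x(g)=t\,e^\top x(g)+O(h(g)).\tag{9.9}
$$

The quantities $e^\top x(g)$ and $f^\top x(g)$ involve only moments of order at most $r+1\le2r$. Each therefore differs between the two configurations by $o(1)$. Equation (9.9), with $t=0$ and with $t=1$, forces $e^\top x(g)\to0$ in both configurations. In (9.8), take limits and then let $\delta\to0$. This gives $g_0\to0$ and $g_0+g_1\to0$, so also $g_1\to0$.

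Next we bound $h(\tilde g)=\|S^{1/2}x(\tilde g)\|$. The part in the range of $\Pi_\delta$ is at most $C\delta$. For the remainder, apply $S^{-1/2}(I-\Pi_\delta)$ to (9.7). In either configuration,
$$
h(\tilde g)\le C\delta+\frac{h(g)}{\delta^2}+\frac{D|g_0+tg_1|}{\delta}+D|g_1|.
$$
As $\delta$ is arbitrary, $\tilde g$ is null. Repeating the argument shows that every coordinate of $g$ tends to zero. This contradicts step 2. ∎

**Proof of theorem 4.4.** Lemmas 4.1 and 4.2 give the coverage.

For the length, suppose that $b<b'$ are both accepted, with configurations $(N,e,f)$ and $(N',e',f')$. Put $\Delta=(b'-b)\mu/\lambda$. We must show that $\Delta\le C$, and may assume $\Delta\ge1$.

Divide $N,f,N',f'$ and their sample counterparts by $\Delta$. A moment of order $j$ is divided by $\Delta^j$, and each weight decreases by a factor of at most $\Delta^2$. The fitting errors are then bounded as follows:

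- at order zero, by $K\lambda/\mu\le2BK/\Delta$;
- at orders $1,\dots,2r$, by $K/\Delta$;
- at order $2r+1\ge3$, by $K/\Delta$ times the new weight.

On every fold, $\hat f(b)/\Delta=\hat f(b')/\Delta+\hat e$. Consider the configurations
$$
(N/\Delta,\ e,\ f/\Delta)\qquad\text{and}\qquad(N'/\Delta,\ e',\ f'/\Delta+e'),
$$
which have slopes zero and one. Population and sample path moments are symmetric and bilinear in their end vectors. Adding $e'$ therefore adds to each fitting error only errors of lower order. It changes the weight by a factor of at most $1+D$.

Both configurations thus match the same rescaled sample moments at $b$. The errors are at most $C/\Delta$ at orders up to $2r$, and at most $C/\Delta$ times the respective weight at order $2r+1$. By the triangle inequality and lemma 4.3, $C/\Delta>\tau$. Hence $b'-b\le C\lambda/\mu$. ∎

**Proof of corollary 4.5.** Construct $\hat I_1,\dots,\hat I_{\bar r}$, each at level $\alpha/\bar r$. Let $\hat r$ be the smallest $j$ for which $\hat I_j\cap\dots\cap\hat I_{\bar r}$ is nonempty, and let $\hat\beta$ be the midpoint of this intersection.

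The classes are nested. Under $P\in\mathcal P_r$, all of $\hat I_r,\dots,\hat I_{\bar r}$ therefore contain $\beta$ with probability at least $1-\alpha$. In that event $\hat r\le r$, so both $\hat\beta$ and $\beta$ lie in $\hat I_r$. ∎

### 9.2 Proofs of the lower bounds

**Proof of lemma 5.1.** Let $\theta=-\sigma r^{-1/2}\sum_jv_j$, a unit vector. The sum in (5.1) telescopes to give $M\theta=y-\sigma\kappa u_0/r$. This is (3.2) with the stated $\beta$.

The unit vector $q=(u_0+r^{-1/2}\sum_{j\ge1}u_j)/\sqrt2$ satisfies $M^\top q=0$ and $q^\top a=\mu$. Together with $\|a\|=\sqrt2\mu$, this gives relevance. Moreover,
$$
\|[y,a,M]\|^2\le2\mu^2+5\kappa^2\le4n.
$$
Every unit linear combination of the data is therefore centred normal with standard deviation at most three. The tail condition holds for $B\ge5$, so the law belongs to $\mathcal P_r$.

For the structural model, put $V=[v_1,\dots,v_r]$. Independently of $Z$ and of each other, draw
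$$
\varepsilon_U\sim\mathcal N(0,I/2),\qquad\varepsilon_W\sim\mathcal N(0,I-VV^\top/2),\qquad\varepsilon_A\sim\mathcal N(0,1).
$$
Set
$$
\begin{aligned}
U&=V^\top M^\top Z/\sqrt n+\varepsilon_U,&\qquad W&=VU+\varepsilon_W,\\
A&=a^\top Z/\sqrt n+\varepsilon_A,&\qquad Y&=A\beta+\theta^\top(2VU-W)-\beta\varepsilon_A.
\end{aligned}
$$
This is (3.1) with $\gamma_W=V^\top$, and it satisfies both conditional independence statements.

The conditional mean of $(Y,A,W)$ given $Z$ is as required. The residuals of $Y$, $A$ and $W$ are $\theta^\top(V\varepsilon_U-\varepsilon_W)$, $\varepsilon_A$ and $V\varepsilon_U+\varepsilon_W$. Each is standard normal. The covariance between the third and the first is $(VV^\top-I)\theta=0$, so they are independent. ∎

**Proof of lemma 5.2.** Replace the observations, one edge at a time, by observations that reveal $\xi=s_us_v$ with probability $\min(1,4b_{uv}^2)$ and otherwise reveal nothing. We show that no replacement decreases the quantity in the lemma.

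Condition on the observations from all other edges. The conditional mean of $s_os_{o'}$ given $\xi$ is affine in $\xi$. It therefore suffices to compare $\operatorname{Var}(\mathbb E[\xi\mid O])$ for the two versions of the edge observation $O$. After replacement, this variance equals $\min(1,4b_{uv}^2)\operatorname{Var}(\xi)$.

Before replacement, let $\phi_\pm$ be the normal densities with means $\pm b_{uv}$, and let $q=P(\xi=1)$. We may assume $0<q<1$. Then
$$
\frac{\operatorname{Var}(\mathbb E[\xi\mid O])}{\operatorname{Var}(\xi)}
=\int\frac{q(1-q)(\phi_+-\phi_-)^2}{q\phi_++(1-q)\phi_-}
\le\int\frac{(\phi_+-\phi_-)^2}{\max(\phi_+,\phi_-)}
\le4\int\big(\sqrt{\phi_+}-\sqrt{\phi_-}\big)^2\le4b_{uv}^2.
$$
The ratio is also at most one.

After all replacements, $s_os_{o'}$ is known if revealed edges connect $o$ and $o'$. Otherwise it is uniform. ∎

**Proof of theorem 5.3.** Draw $\sigma$ and all signs in (5.1) independently and uniformly.

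*Reduction to independent noise.* The $n\times p$ instrument matrix $\mathbf Z$ is independent of the signs, and $\mathbb E\|\mathbf Z\|\le\sqrt n+\sqrt p\le2\sqrt n$. Thus $\|\mathbf Z\|\le40\sqrt n$ with probability at least $19/20$. Fix such a $\mathbf Z$.

Let $\tilde X$ equal $[y,a,M]$ plus independent $\mathcal N(0,1/1600)$ entries. Add independent $\mathcal N(0,I-\mathbf Z\mathbf Z^\top/(1600n))$ noise to each column of $\mathbf Z\tilde X/\sqrt n$. The result has the conditional law of the sample of $(Y,A,W)$. It therefore suffices to bound what $\tilde X$ reveals about $\sigma$.

*The graph.* Take the elements of the blocks as vertices, together with two further vertices $o,o'$. Join $o$ to all of $I_0$, and $o'$ to all of $I_r$. Join every vertex of $J_j$ to every vertex of $I_{j-1}\cup I_j$. Represent the sign at a block vertex $v$ by $s_os_v$, and $\sigma$ by $s_os_{o'}$.

The entries of $40\tilde X$ with nonzero mean are then the edge observations of lemma 5.2. Put $\eta=6400\kappa^2/(p_0m_0)$, and note that $p_0\ge p/(4r)$ and $m_0\ge m/(2r)$. The retention probabilities are at most

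- $\eta$ for edges between blocks;
- $\eta_{o'}=\min(1,m_0\eta)$ for edges at $o'$;
- $\eta_o=\min(1,Cr\omega)$ for edges at $o$.

*Counting paths.* Let $\rho=4p_0m_0\eta^2$, so that $\rho\le Cr^2(\kappa/\ell)^4$, and suppose $\rho\le1/2$. A self-avoiding path from $o$ to $o'$ has the form
$$
o,\ i_0,\ k_1,\ i_1,\ \dots,\ k_h,\ i_h,\ o',\qquad h\ge r,
$$
where the $i$'s are instruments and the $k$'s are proxies. There are $p_0$ choices for $i_0$, at most $2m_0$ for each proxy, and at most $2p_0$ for each later instrument. The expected number of retained paths is at most
$$
p_0\eta_o\eta_{o'}\sum_{h\ge r}\rho^h\le2\rho^r\min\{Cr\omega\kappa^2,\ p\}.
$$
Alternatively, count only the segments from $k_1$ to $o'$. Their expected number is at most
$$
\sum_{h\ge r}(4p_0m_0)^h\,\eta^{2h-1}\,m_0\eta\le2\rho^rm.
$$
By lemma 5.2,
$$
\mathbb E\big[\mathbb E[\sigma\mid\tilde X]^2\big]\le Cr\,\rho^r\min\{\omega\kappa^2,\ p,\ m\}.\tag{9.10}
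$$

*Conclusion.* Take $\kappa=c_0r^{-1/2}\min(\lambda_r,\mu)$ for a small absolute constant $c_0$. By (3.4), $\rho\le Cc_0^4\le1/2$. By (3.3), the right side of (9.10) is at most $Cr(Cc_0^4)^r$. This is at most $1/100$ for all $r$ when $c_0$ is small enough.

Given $\tilde X$, any guess of $\sigma$ is therefore wrong with probability at least $9/20$. Given the sample, it is wrong with probability at least $(19/20)(9/20)>2/5$. If the sign of $\hat\beta$ is not $\sigma$, then
$$
|\hat\beta-\beta|\ge|\beta|=\frac{c_0}{\sqrt2}\,r^{-3/2}\psi_r.
$$
The probability bound holds on average over chain laws, and hence for at least one of them. ∎

**Proof of corollary 5.4.** For the lower bound, apply theorem 5.3 with $r=\lceil\log_2\min(p,m)\rceil$. This value is admissible, and $\lambda_r\ge2^{-1/4}\ell$.

For the upper bound, the estimate zero suffices unless $\mu$ exceeds a large multiple of $\ell$. In the remaining case use three folds. Apart from the number of folds, the proof of (4.1) does not involve $r$. If $p>m$, that proof already gives $|\tilde\beta-\beta|\le C\ell/\mu$.

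If $p\le m$, let $\hat\beta$ minimise $\|\hat y-b\hat a\|$ over $|b|\le B$, using the transformed variables on the third fold. Since $\sqrt p\le\ell$, equation (4.1) and Markov's inequality give, with the required probability,
$$
\|\hat y-\beta\hat a\|\le C\ell,\qquad\|\hat a\|\ge\mu/D-C\ell\ge\mu/(2D).
$$
The claim follows from $|\hat\beta-\beta|\,\|\hat a\|\le2\|\hat y-\beta\hat a\|$. ∎

**Proof of proposition 5.5.** Use the random chain law with $r=1$ and $\kappa=c_0\min(\ell,\mu)$, so that $\rho\le1/2$. Condition on an instrument matrix with $\|\mathbf Z\|\le40\sqrt n$. As in the proof of theorem 5.3, the sample of $W$ can be simulated from the noisy matrix $\tilde M$, the last $m$ columns of $\tilde X$.

The corresponding graph omits $o$ and $o'$. The expected number of instruments connected to a given instrument is at most $\sum_{h\ge0}\rho^h\le2$. By lemma 5.2, for $j=0,1$,
$$
\mathbb E\big\|\mathbb E[u_ju_j^\top\mid\tilde M]\big\|_F^2\le2/p_0.
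$$
The Cauchy–Schwarz inequality gives $\mathbb E[u_j^\top\hat\Pi u_j]\le\sqrt{2cp/p_0}\le\sqrt{8c}$. For small $c$, both $u_0^\top\hat\Pi u_0$ and $u_1^\top\hat\Pi u_1$ are therefore at most $1/4$ with conditional probability at least $1/2$.

Since $a^\top y=0$ and $\|y\|/\|a\|=|\beta|$, this event implies $|\beta(\hat\Pi)|\le|\beta|/3$. Its unconditional probability exceeds $2/5$ on average over chain laws, and hence under at least one of them. As $|\beta|=c_0\psi_\infty/\sqrt2$, the claim follows. ∎
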